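\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pms}{\{\pm1\}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dmin}{d_{\min}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\atanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Likelihood Maximization with Sparsely Interacting Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of worker skills in the binary single-coin Dawid--Skene model when tasks are assigned to workers in an arbitrary pattern. Ma, Olshevsky, Saligrama and Szepesv\'ari showed that skills are identifiable exactly when every component of the worker interaction graph has an odd cycle, and recovered them by fitting pairwise correlations. We prove that the same condition makes the likelihood itself tractable. If workers are better than random, then on every identifiable assignment the truth is the only stationary point of the expected likelihood with positive skills, and population EM converges to it from every positive starting point. The sample likelihood inherits this property even if no two workers share more than one task. In particular, for skills bounded away from $0$ and $1$ and tasks with at least three (and boundedly many) workers, logarithmically many tasks per worker suffice for projected EM to reach the global maximizer at a geometric rate, no matter who works with whom. In general the workload is polylogarithmic, times a power of the inverse spectral gap of the signless Laplacian. The proofs rest on a sharp inequality for weighted votes: if each skill is misjudged by a factor of at most $u$, then the Bayes vote of a committee of any size is, on average, miscalibrated by a factor of at most $u$.
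\end{abstract}

\section{Introduction}
Crowdsourced labels come from workers of unequal and unknown skill. The standard way to aggregate them is due to Dawid and Skene \cite{DS79}: start from the majority vote and run the expectation-maximization (EM) algorithm on the likelihood. The method applies unchanged however irregular the assignment of tasks to workers may be, and real assignments are very irregular. However, the likelihood is not concave, and the known guarantees for EM in crowdsourcing \cite{GZ13,ZCZJ16} first use a different estimator to get close to the truth.

Ma, Olshevsky, Saligrama and Szepesv\'ari \cite{MOSS17} asked how sparse an assignment can be if skills are to be learned from it. They answered in terms of the \emph{interaction graph}, which joins two workers when they share a task. In the single-coin model, skills are identifiable precisely when no component of this graph is bipartite, and gradient descent on a least-squares fit to the pairwise correlations then recovers them. In the journal version \cite[Section 2]{MOSS20} they explain that the method one would really want for irregular assignments is a provable maximizer of the likelihood, and that none was known to work without a spectral initialization.

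We show that EM is such a method. Assume that all skills are positive, as in the convergence analysis of \cite{MOSS20}. Our first result is that \emph{identifiability is the only obstruction}. On every assignment, every stationary point of the expected likelihood with positive skills is a global maximizer. On every identifiable assignment, population EM converges to the truth from every positive starting point (Theorem~\ref{thm:pop}). Nothing is assumed about the number of workers per task, the sizes of the skills or the balance of the workloads.

We next prove a finite-sample version in the sparse regime (Theorem~\ref{thm:sample}). The perturbation bound of \cite{MOSS17} needs each empirical correlation to be accurate, and hence many tasks for each interacting \emph{pair}. We only need enough tasks for each \emph{worker}. With high probability the sample likelihood then has a single stationary point in a fixed box of positive skills, and projected EM converges to it geometrically from everywhere in the box. When every task has at least three workers, the required workload is logarithmic in the size of the instance, and this order cannot be improved.

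Our starting point is an idea from \cite{MOSS17}: examine the worker whose skill is misjudged by the largest factor, and show that the gradient pushes that worker back. For least squares this follows from a sign pattern, since each term involves two workers. In the likelihood, a worker is compared with the nonlinear vote of a whole committee. The errors of its members could compound, and their effects are not monotone. The main technical contribution is the proof that they never compound (Theorem~\ref{thm:cal}).

\medskip\noindent
\textbf{Notation and conventions}: We write $[k]=\{1,\dots,k\}$ and $e_i$ for the $i$th basis vector. Products, maxima, inequalities and scalar functions of vectors are taken entrywise. For a positive definite matrix $D$ we put $\|v\|_D^2=v^\top Dv$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the parameters $\epsilon$ and $r$ introduced below. The three theorems are proved in the appendix.

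\section{Problem Setup}
There are $W$ workers and $T$ binary tasks. Task $t$ has an unknown label $g_t\in\pms$ and is given to a committee $A_t\subset[W]$. Worker $i\in A_t$ reports $Y_{i,t}=g_tZ_{i,t}$, where the $Z_{i,t}\in\pms$ are independent and $\E Z_{i,t}=s_i$ is the \emph{skill} of worker $i$. The committees and the labels are arbitrary and non-random. Except in Section~\ref{sec:examples} we assume $s\in(0,1)^W$.

A task with one worker says nothing about skills, so we assume $|A_t|\ge2$. We write $t\ni i$ for $i\in A_t$. Let $d_i\ge1$ be the number of tasks of worker $i$, and put $D=\diag(d_i)$ and $\dmin=\min_id_i$. For $i\neq j$ let $N_{ij}$ be the number of tasks shared by $i$ and $j$. The interaction graph $G$ has an edge $ij$ when $N_{ij}>0$. Its signless Laplacian and normalized spectral gap are
\[
Q=\sum_{i<j}N_{ij}(e_i+e_j)(e_i+e_j)^\top,\qquad
\lambda=\lambda_{\min}\bigl(D^{-1/2}QD^{-1/2}\bigr).
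\]
Thus $\lambda>0$ if and only if no component of $G$ is bipartite. Task $t$ contributes $(|A_t|-2)\sum_{i\in A_t}v_i^2+(\sum_{i\in A_t}v_i)^2$ to $v^\top Qv$. Hence $\lambda\ge1$ whenever all committees have at least three members.

\section{Maximum Likelihood Estimation}
For candidate skills $x\in(-1,1)^W$, the Dawid--Skene log-likelihood is, up to an additive constant,
\[
\hat\ell(x)=\sum_{t=1}^T\hat\ell_t(x),\qquad
\hat\ell_t(x)=\log\Bigl(\tfrac12\prod_{i\in A_t}(1+x_iY_{i,t})+\tfrac12\prod_{i\in A_t}(1-x_iY_{i,t})\Bigr).
\]
It does not change when all answers to a task are reversed. Its distribution is therefore the same for every ground truth, and in the analysis we may take $g_t=1$. We write $\ell_t=\E\hat\ell_t$ and $\ell=\E\hat\ell$. Since $\ell(s)-\ell(x)$ is a Kullback--Leibler divergence, $s$ maximizes $\ell$.

\subsection{The EM Algorithm}
Let $h_i=\atanh x_i$ be half the log-odds weight of worker $i$. The E-step computes the posterior mean of each label, and the M-step correlates each worker with these means. Together they give the map
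\begin{equation}\label{eq:em}
\hat M_i(x)=\frac1{d_i}\sum_{t\ni i}Y_{i,t}\tanh\Bigl(\sum_{j\in A_t}h_jY_{j,t}\Bigr)
=x_i+\frac{1-x_i^2}{d_i}\,\partial_i\hat\ell(x).
\end{equation}
The second equality holds because $\hat\ell_t=\log\cosh(\sum_jh_jY_{j,t})-\sum_j\log\cosh h_j$. \emph{Population EM} iterates $M=\E\hat M$ and corresponds to the noiseless case of \cite{MOSS17}. \emph{Projected EM}, as in \cite{GZ13}, iterates $\hat M$ and clips every coordinate to a fixed interval after each step.

The gradient has a useful description in terms of the co-workers of $i$. For a nonempty set $J$ of workers, let $Y_j\in\pms$ be independent with means $s_j$. For $a\in[0,1]$ define
\begin{equation}\label{eq:ab}
m=\tanh\Bigl(\sum_{j\in J}h_jY_j\Bigr),\qquad
\alpha=\E\,\frac{m}{1-a^2m^2},\qquad
\beta=\E\,\frac{m^2}{1-a^2m^2}.
\end{equation}

\begin{lemma}\label{lem:score}
Let $x\in(0,1)^W$ and $i\in A_t$, and take $J=A_t\setminus\{i\}$ and $a=x_i$. Then $\partial_i\ell_t(x)=s_i\alpha-x_i\beta$.
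\end{lemma}
\begin{proof}
As a function of $x_i$, $\hat\ell_t$ equals $\log(1+x_iY_im)$ plus a constant. Its derivative is $(Y_im-x_im^2)/(1-x_i^2m^2)$, and $Y_i$ is independent of $m$.
\end{proof}

\section{Theoretical Results}
We first state the inequality on which everything rests. We then treat EM in the noiseless and noisy cases.

\subsection{A Calibration Inequality}
The vote $m$ in \eqref{eq:ab} is the posterior mean of the label for someone who believes the skills to be $x$. At $a=0$, the number $\alpha$ is the actual correlation of the vote with the truth, while $\beta$ is the correlation that the vote claims for itself. Larger values of $a$ give more weight to confident votes. The ratio $\alpha/\beta$ thus measures miscalibration. It equals $1$ if $x=s$, and for a committee with a single member $j$ it equals $s_j/x_j$. No committee does worse than its most misjudged member.

\begin{theorem}[Calibration inequality]\label{thm:cal}
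Let $x,s\in(0,1)^J$ and $u\ge1$ satisfy $1/u\le s_j/x_j\le u$ for all $j\in J$. Then for every $a\in[0,1]$,
\begin{equation}\label{eq:cal}
\beta/u\;\le\;\alpha\;\le\;u\beta .
\end{equation}
If $|J|\ge2$, the following also hold.
\begin{enumerate}[(i)]
\item Suppose that $|J|\le r$, that $u\le1/\epsilon$, and that $a$ and all $x_j,s_j$ lie in $[\epsilon,1-\epsilon]$. Then both inequalities in \eqref{eq:cal} hold with a margin of $c\,(u-1)$.
\item If $a=1$ and $u>1$, then $\alpha<u\beta$.
\end{enumerate}
\end{theorem}

The proof does not compare $\alpha$ and $\beta$ directly. It writes each inequality as a comparison of two other expectations, and places between them a multiple of the Bayes risk of an imaginary committee whose skills really are $x$. One side is handled by merging two workers into one, and the other by rearrangement.

\subsection{Convergence of EM: The Noiseless Case}
Measure the error of $x$ by $u(x)=\max_i\max\{x_i/s_i,\;s_i/x_i\}$.

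\begin{theorem}[Characterization of global convergence]\label{thm:pop}
Let $s\in(0,1)^W$ and let the assignment be arbitrary. Then $u(M(x))\le u(x)$ for all $x\in(0,1)^W$, and every stationary point of $\ell$ in $(0,1)^W$ is a global maximizer. Moreover, the following are equivalent:
\begin{enumerate}[(i)]
\item every component of $G$ contains an odd cycle;
\item $s$ is the only stationary point of $\ell$ in $(0,1)^W$;
\item population EM converges to $s$ from every $x^0\in(0,1)^W$.
\end{enumerate}
\end{theorem}

Suppose that worker $i$ is overrated by the largest factor, $x_i=u(x)s_i$. By Lemma~\ref{lem:score} and Theorem~\ref{thm:cal}, no task of this worker pushes $x_i$ up. A task is neutral only if it has exactly one other worker, who is underrated by the same factor. At a stationary point this alternation spreads through the graph, and an odd cycle makes it impossible. A separate argument excludes the false fixed points on the boundary, at which some worker is trusted completely.

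The usual majority-vote start takes the average answer as the first posterior mean. In the population it makes $x^0_i$ an average of the numbers $(1+s_i\sum_{j\in A_t\setminus\{i\}}s_j)/|A_t|\in(0,1)$, so it is covered by (iii).

\subsection{Convergence of EM: The Noisy Case}
Fix $\epsilon\in(0,1/4)$ and $r\ge2$. Let $\cX=[\epsilon,1-\epsilon]^W$ be the box used by projected EM. A point of $\cX$ is \emph{stationary} if no feasible direction increases $\hat\ell$ to first order. This includes all local maxima on the boundary of $\cX$. Put $n=W+T$ and
\[
\kappa=\begin{cases}1&\text{if every task has at least three workers,}\\ \lambda^{-1}\log n&\text{otherwise.}\end{cases}
\]

\begin{theorem}[EM maximizes the sample likelihood]\label{thm:sample}
Suppose that $s\in[2\epsilon,1-2\epsilon]^W$, that $|A_t|\le r$ for all $t$, that $\lambda>0$, and that
\[
\dmin\ge C\kappa^6\log n .
\]
Then, for every ground truth, the following hold with probability at least $1-1/n$.
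\begin{enumerate}[(i)]
\item The likelihood $\hat\ell$ has exactly one stationary point $\hat x$ in $\cX$. It is interior and maximizes $\hat\ell$ over $\cX$.
\item $\|\hat x-s\|_\infty\le C\kappa^2\sqrt{(\log n)/\dmin}$.
\item Simultaneously for all $x^0\in\cX$, the projected EM iterates satisfy $\|x^k-\hat x\|_\infty\le C\sqrt T\,e^{-c\lambda^2k}$.
\end{enumerate}
\end{theorem}

The starting point may depend on the data, and all iterations use the same sample. The theorem is not proved by showing that $\hat M$ is uniformly close to $M$ in every coordinate. That is not available here: if worker $i$ meets new partners in each task, their parameters can be tuned to the noise of those tasks. Instead, we turn Theorem~\ref{thm:cal} into an inequality summed over workers, which survives sampling. We locate $\hat x$ by leaving out one worker at a time.

\section{Examples and Extensions}\label{sec:examples}
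\noindent{\it Three workers per task:}
Take any family of triples in which each worker appears at least $C\log n$ times. The graph $G$ may be disconnected, and we may have $N_{ij}\le1$ for all pairs. By Theorem~\ref{thm:sample}, projected EM computes $\hat x$ to accuracy $\delta$ in $O(\log(n/\delta))$ passes over the data.

The logarithm is needed. Split the workers into disjoint triples with $d$ tasks each. A triple is unanimous on all its tasks with probability at least $8^{-d}$. If $d\le\frac14\log W$, some triple is unanimous with probability tending to one, and its estimated skills equal $1-\epsilon$ whatever the truth is.

\medskip\noindent{\it Label prediction:}
Predict $g_t$ by the sign of $\hat R_t=\sum_{i\in A_t}Y_{i,t}\atanh\hat x_i$, where $\hat x$ is a maximizer over $\cX$ chosen as a function of $\hat\ell$. Let $R_t$ be the same score computed from $s$. With ties broken at random, both error probabilities are independent of $g$, so we may take $g$ uniformly random. The excess error on task $t$ is then at most $\E[\,|\tanh R_t|\,;\,R_t\hat R_t\le0]\le\E|R_t-\hat R_t|$. Under the conditions of Theorem~\ref{thm:sample}, the average regret is therefore at most $C\kappa^2\sqrt{(\log n)/\dmin}$.

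\medskip\noindent{\it Unknown class prior:}
Suppose that the $g_t$ are i.i.d.\ with mean $s_0\in(-1,1)\setminus\{0\}$, independently of the $Z_{i,t}$, and that EM also estimates $s_0$. This is the same model with one more worker, who answers $+1$ on every task and has $Z_{0,t}=g_t$. All committees now have at least three members. Start population EM from the uniform prior $x_0=0$ and any positive skills. By Lemma~\ref{lem:score} (whose formula holds for all signs) and $\alpha>0$, one step gives $x_0$ the sign of $s_0$. After reversing the extra worker if necessary, Theorem~\ref{thm:pop} shows that EM converges to the true prior and skills, with no condition on $G$.

\medskip\noindent{\it Negative skills:}
Reversing the answers of a worker changes the sign of that worker's skill. Our results therefore hold for any nonzero skills, within the orthant that contains $s$. Some restriction on signs is unavoidable on general assignments. Give $L$ tasks to each of the triples $\{1,2,3\}$ and $\{4,5,6\}$, and one task to $\{3,4\}$. As $L\to\infty$, $\ell/L$ converges locally uniformly to a function with a strict local maximum at $(s_1,s_2,s_3,-s_4,-s_5,-s_6)$. For large $L$, $\ell$ has a local maximum near this point. It is not global, since $x_3x_4$ has the wrong sign there.

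\section{Related Work}
The closest work is that of Ma et al.\ \cite{MOSS17,MOSS20}. The interaction graph, the odd-cycle criterion, the role of the signless Laplacian and the use of extreme ratios $x_i/s_i$ all come from there. Their objective, like the moment methods of \cite{DDKR13,BC17}, uses only pairwise agreements. The likelihood uses the joint answers of each committee. If all tasks have two workers, the stationary-point part of Theorem~\ref{thm:pop} reduces to their argument. For larger committees it needs Theorem~\ref{thm:cal}.

Gao and Zhou \cite{GZ13} analyze projected EM for the single-coin model when a large crowd answers every task, starting from a moment estimate. Zhang, Chen, Zhou and Jordan \cite{ZCZJ16} treat general confusion matrices with randomly missing answers, starting from a spectral estimate. Their model is more general than ours. These analyses are local, as is the general theory of \cite{BWY17}.

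Global results for EM are known for balanced mixtures of two Gaussians \cite{XHM16,DTZ17}. For binary naive Bayes models, Daskalakis, Tzamos and Zampetakis \cite{DTZ18} show that EM can be slow and give a pre-training step that speeds it up, and \cite{ZPT19} study how EM escapes degenerate solutions. Dagan, Daskalakis and Kandiros \cite{DDK22} prove the Gaussian counterpart of Theorem~\ref{thm:pop} for one latent variable with all coordinates observed, including the exclusion of boundary fixed points. There the E-step is linear and the fixed-point equations are quadratic. All of these works concern complete data, which here means a single committee. Our subject is an arbitrary family of overlapping committees, where only a sum of their gradients has to vanish.

Two special cases of Theorem~\ref{thm:cal} are classical. For $u=1$ it is the calibration of the Bayes posterior, known in physics as the Nishimori identity \cite{Nis01}. As all $x_j\to1$ with $s_j=1/u$, the left inequality says that a weighted majority of equally skilled voters is at least as accurate as one voter. Liggett \cite{Lig77} derived this from the Erd\H{o}s--Ko--Rado theorem. We have not seen the general inequality elsewhere. The leave-one-out device in Appendix~\ref{app:sample} is standard, and we use it much as in \cite{CFMW19}.

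\section{Conclusions}
For binary single-coin crowdsourcing with positive skills, the odd-cycle condition for identifiability also characterizes the global convergence of EM. A modest workload per worker carries this over to the sample likelihood, however few tasks any two workers share. Our results do not cover asymmetric confusion matrices, more than two classes, or workers of zero skill. The constants in Theorem~\ref{thm:sample} come partly from compactness, and we have not optimized the power of $\kappa$.

\appendix

\section{Proof of Theorem~\ref{thm:cal}}

\noindent{\bf 0. Reformulation.}
By continuity it suffices to prove \eqref{eq:cal} for $a\in(0,1)$. Write $a=\tanh b$ and $R=\sum_{j\in J}h_jY_j$. For every real $b$ define
\[
\omega_b(z)=\frac1{\cosh^2b+\sinh^2z}=\sech(z+b)\sech(z-b).
\]
Then
\begin{equation}\label{eq:add}
\tanh(z+b)=(\sinh z\cosh z+\sinh b\cosh b)\,\omega_b(z).
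\end{equation}
Let $\E_s$ denote expectation when the $Y_j$ have means $s_j$, so that $\E_0$ refers to uniform signs. Put
\begin{gather*}
\alpha_b=\E_s[\sinh R\cosh R\;\omega_b(R)]=(1-a^2)\alpha,\qquad
\beta_b=\E_s[\sinh^2R\;\omega_b(R)]=(1-a^2)\beta,\\
w_b=w_b(s)=\E_s\,\omega_b(R),\\
\delta_b=\E_s[\cosh R\,(\cosh R-u\sinh R)\,\omega_b(R)],\qquad
\nu_b=\E_s[(\cosh R-u\sinh R)^2\omega_b(R)].
\end{gather*}
All of these are even in $b$. Expanding gives
\begin{equation}\label{eq:diff}
w_b-\delta_b=u\alpha_b-\beta_b,\qquad \nu_b-\delta_b=u(u\beta_b-\alpha_b).
\end{equation}
Hence \eqref{eq:cal} will follow from
\begin{equation}\label{eq:sandwich}
\delta_b\;\le\;\Gamma\mu_b\;\le\;\min\{w_b,\nu_b\},\qquad\text{where}\quad
\mu_b=w_b(x),\quad \Gamma=\prod_{j\in J}\min\Bigl\{1,\frac{1-s_j^2}{1-x_j^2}\Bigr\}.
\end{equation}

We need some more notation. Let $s^-=\min(s,x)$ and $s^+=\max(s,x)$. For $\sigma\in\pms^J$ let
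\[
R^\sigma=\sum_j\sigma_jh_jY_j,\qquad p_\sigma=\prod_j\tfrac12\bigl(1+\sigma_js_j^-/x_j\bigr).
\]
Under the product law $p$, the vector $\sigma x$ has mean $s^-$ and the vector $\sigma s^+$ has mean $s$. Under $\E_0$ the variables $R^\sigma$ and $R$ have the same law. The rearrangement inequality therefore gives
\begin{equation}\label{eq:rearr}
\E_0[f(|R^\sigma|)\,g(|R|)]\ge\E_0[f(|R|)\,g(|R|)]
\end{equation}
for nondecreasing $f$ and nonincreasing $g$. It is strict if both functions are strictly monotone and $|R^\sigma|\not\equiv|R|$.

\medskip\noindent{\bf 1. Calibrated committees.}
Let $Z=\prod_j\cosh h_j$. Under $\E_x$ the vector $Y$ has density $e^R/Z$ with respect to uniform signs. So $\PP_x(R=z)=e^{2z}\PP_x(R=-z)$. In other words, given $|R|=z$, the committee acts as one worker of weight $z$ and skill $\tanh z$. We call such a worker \emph{calibrated}.

Since $\sech(z+b)+\sech(z-b)=2\cosh z\cosh b\,\omega_b(z)$, we have
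\begin{equation}\label{eq:mu}
\mu_b=\frac{\E_0[\cosh R\;\omega_b(R)]}{Z}=\frac{\E_0\sech(bY_0+R)}{Z\cosh b}=:\mu(b,h),
\end{equation}
where $Y_0$ is one more uniform sign. Thus $\mu$ is a \emph{symmetric} function of its $|J|+1$ arguments. (It is the mean squared error of the Bayes estimate of the label from calibrated workers with these weights.) It is decreasing in $|b|$ by definition, and hence in the absolute value of every argument. If we add a worker of weight $h'=\atanh x'$, then \eqref{eq:mu} and $\cosh(b\pm h')=(1\pm ax')\cosh b\cosh h'$ give
\begin{equation}\label{eq:murec}
\mu(b,h,h')=\sum_\pm\tfrac12(1\pm ax')\,\mu_{b\pm h'} .
\end{equation}

\medskip\noindent{\bf 2. We have $w_b(s)\ge\Gamma\mu_b$.}
The function $w_b$ is affine in each skill, so $w_b(s^-)=\sum_\sigma p_\sigma w_b(\sigma x)$. By \eqref{eq:rearr} and \eqref{eq:mu},
\[
w_b(\sigma x)=\E_0[\cosh R^\sigma\,\omega_b(R)]/Z\ge\mu_b .
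\]
Hence $w_b(s^-)\ge\mu_b$.

Now raise the coordinates with $s_j>x_j$ from $x_j$ to $s_j$, one at a time. Let $S=R-h_jY_j$ and $\theta=\E\omega_b(S+h_j)/\E\omega_b(S-h_j)$, under the current skills. The step multiplies $w_b$ by
\begin{equation}\label{eq:factor}
\frac{(1+s_j)\theta+1-s_j}{(1+x_j)\theta+1-x_j},
\end{equation}
which is increasing in $\theta$. Because $|(\log\omega_b)'|<2$, we have $\theta\ge e^{-4h_j}=(1-x_j)^2/(1+x_j)^2$. So the factor is at least
\[
\frac{1+x_j^2-2s_jx_j}{1-x_j^2}\ge\frac{1-s_j^2}{1-x_j^2}.
\]
This proves the claim, for every real $b$.

\medskip\noindent{\bf 3. We have $w_b(s^+)\le\mu_b$.}
A worker of skill $s_j^+$ can be simulated as follows. With probability $(s_j^+-x_j)/(1-x_j)$ the answer is $+1$, and otherwise it has mean $x_j$. Condition on the set $I$ of workers for whom the first case occurs. Then $R=R'+h_I$, where $h_I=\sum_{j\in I}h_j$ and $R'$ is the score of the calibrated committee $J\setminus I$.

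Given $|R'|$, a positive sign is at least as likely as a negative one. Hence
\begin{equation}\label{eq:shift}
\E\,\omega_b(R'+h_I)\le\E\,\omega_b(R'-h_I).
\end{equation}
The number $\mu(b,h_{J\setminus I},h_I)$ is a convex combination of these two expectations, so it bounds the left one from above. Now let $R_I$ be the score of the calibrated committee $I$. As $|R_I|\le h_I$, Step 1 yields
\[
\mu(b,h_{J\setminus I},h_I)\le\E\,\mu(b,h_{J\setminus I},|R_I|)=\mu_b .
\]
Averaging over $I$ proves the claim.

\medskip\noindent{\bf 4. We have $\nu_b\ge\Gamma\mu_b$.}
Let $\chi(z)=\cosh^2z\;\omega_b(z)=1-\sinh^2b\;\omega_b(z)$. It is strictly increasing in $|z|$, and $\nu_b=\E_s[(1-u\tanh R)^2\chi(R)]$. Pair each outcome $y$ with $-y$, and use the inequality $P(1-z)^2+P'(1+z)^2\ge4PP'/(P+P')$, valid for all real $z$. This gives
\[
\nu_b\ge V(s):=\sum_{y\in\pms^J}\frac{2\,\PP_s(y)\PP_s(-y)}{\PP_s(y)+\PP_s(-y)}\;\chi(R(y)).
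\]
The harmonic mean is concave, so $V$ is concave in each $s_j\in(-1,1)$ separately. Therefore $V(s)\ge\sum_\sigma p_\sigma V(\sigma s^+)$.

Put $h^+=\atanh s^+$, $K=\sum_jh_j^+Y_j$ and $Z_+=\prod_j\cosh h_j^+$, so that $\Gamma=Z^2/Z_+^2$. Substituting $y\mapsto\sigma y$ in $V$, we have
\[
V(\sigma s^+)=\frac1{Z_+}\,\E_0\frac{\chi(R^\sigma)}{\cosh K},\qquad
w_b(s^+)=\frac1{Z_+}\,\E_0[\cosh K\;\omega_b(R)].
\]
By the Cauchy--Schwarz inequality, then \eqref{eq:rearr} and \eqref{eq:mu},
\begin{equation}\label{eq:cs}
Z_+^2\,V(\sigma s^+)\,w_b(s^+)\ge\Bigl(\E_0\sqrt{\chi(R^\sigma)\,\omega_b(R)}\Bigr)^2
\ge\bigl(\E_0[\cosh R\;\omega_b(R)]\bigr)^2=Z^2\mu_b^2 .
\end{equation}
Step 3 now gives $V(\sigma s^+)\ge\Gamma\mu_b$ for every $\sigma$, which proves the claim.

\medskip\noindent{\bf 5. If $s=x/u$, then $\delta_b\le\mu_b$ for every real $b$.}
Let $v=1/u$ and $\zeta_b=\sinh^2b\;w_b$. Introduce an extra worker $0$ of weight $b$ and skill $va$. From \eqref{eq:add} and $\beta_b+\cosh^2b\;w_b=1$ we get, for any $s$,
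\begin{equation}\label{eq:delta}
\delta_b=1-u\alpha_b-\zeta_b=1-u\,\E\tanh(bY_0+R).
\end{equation}

We use induction on $|J|$. For the empty committee $R=0$ and $\delta_b=\mu_b$. Assume the claim for $J$, and add a worker with answer $Y'$, weight $h'=\atanh x'$ and skill $vx'$. We may take $b\ge0$. For each choice of the sign $\pm$, the event $Y_0=\pm Y'$ has probability $\frac12(1\pm v^2ax')$. On this event $bY_0+h'Y'=(b\pm h')Y_0$, and
\[
\E[Y_0\,;\,Y_0=\pm Y']=\tfrac12v(a\pm x')=\tfrac12v(1\pm ax')\tanh(b\pm h').
\]
Let the subscript $\pm$ denote a quantity of the old committee evaluated at $b\pm h'$. By \eqref{eq:add},
\[
u\,\E\tanh(bY_0+h'Y'+R)=\sum_\pm\Bigl[\tfrac12(1\pm v^2ax')\,u\alpha_\pm+\tfrac12(1\pm ax')\,\zeta_\pm\Bigr].
\]
The induction hypothesis and \eqref{eq:delta} give $u\alpha_\pm\ge1-\mu_\pm-\zeta_\pm$. Substituting this and using \eqref{eq:murec}, we find that the enlarged committee satisfies
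\[
\delta_b^{\rm new}\le\mu_b^{\rm new}-\tfrac12(1-v^2)\,ax'\,\bigl[(\mu_++\zeta_+)-(\mu_-+\zeta_-)\bigr].
\]
It remains to check that $\mu_b+\zeta_b$ is nondecreasing in $|b|$. Write
\[
\mu_b+\zeta_b=(1-\tanh^2b)\,\bigl(\cosh^2b\;\mu_b\bigr)+\tanh^2b\,\bigl(\cosh^2b\;w_b\bigr).
\]
Both $\cosh^2b\;\mu_b$ and $\cosh^2b\;w_b$ are nondecreasing in $|b|$, because $\cosh^2b\;\omega_b(z)$ is. The second is at least the first by Step 2, as $\Gamma=1$ here. Its coefficient $\tanh^2b$ grows with $|b|$. This completes the induction.

\medskip\noindent{\bf 6. In general, $\delta_b\le\Gamma\mu_b$.}
Let $\rho_j=s_j/x_j\in[v,u]$. Start from the skills $x/u$, where $\delta_b-\Gamma\mu_b\le0$ by Step 5. Raise the skills to their true values one at a time, and let $\Gamma'$ be the value of $\Gamma$ just before worker $j$ is raised.

By \eqref{eq:delta} and \eqref{eq:add}, $\delta_b$ is affine in $s_j$ with slope $-u\sinh h_j\cosh h_j\;w'$. Here $w'$ is the quantity $w_{h_j}$ for the committee $(J\cup\{0\})\setminus\{j\}$ at its current skills. Worker $0$ contributes a factor $1$ to $\Gamma$, since $va\le a$. Step 2 and the symmetry of $\mu$ therefore give $w'\ge\Gamma'\mu_b$. Raising $s_j$ by $(\rho_j-v)x_j$ thus lowers $\delta_b$ by at least $(u\rho_j-1)\sinh^2h_j\;\Gamma'\mu_b$.

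On the other hand, $(1-s_j^2)/(1-x_j^2)=1-(\rho_j^2-1)\sinh^2h_j$. So the step lowers $\Gamma\mu_b$ by exactly $(\max\{1,\rho_j^2\}-1)\sinh^2h_j\;\Gamma'\mu_b$. Altogether, $\delta_b-\Gamma\mu_b$ decreases by at least
\begin{equation}\label{eq:gain}
\bigl(u\rho_j-\max\{1,\rho_j^2\}\bigr)\sinh^2h_j\;\Gamma'\mu_b\;\ge\;0 .
\end{equation}
This proves \eqref{eq:sandwich}, and hence \eqref{eq:cal}.

\medskip\noindent{\bf 7. Proof of (i).}
The parameters now range over a compact set, and $\Gamma\ge c$. Fix one worker $j$ and write $\rho=\rho_j$. We claim that
\begin{equation}\label{eq:margin}
\min\{w_b,\nu_b\}\ge\Gamma\mu_b+c\,|\rho-1| .
\end{equation}

Suppose $\rho<1$, and let $\sigma$ reverse only coordinate $j$. Then $p_\sigma\ge2^{-|J|}(1-\rho)$. Since $|J|\ge2$, we have $|R^\sigma|<|R|$ at the all-ones outcome. So both uses of \eqref{eq:rearr}, in Steps 2 and 4, are strict for this $\sigma$. Their gaps are continuous functions of $(b,h)$ and hence at least $c$. This gives \eqref{eq:margin}.

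Suppose $\rho>1$. In Step 2 we have $\theta\ge e^{-4h_j}+c$, since $|(\log\omega_b)'|\le2-c$ on the relevant bounded range. The derivative of \eqref{eq:factor} in $\theta$ is at least $c(\rho-1)$ there. This gives the bound for $w_b$. In Step 3, the set $I=\{j\}$ has probability at least $c(\rho-1)$. For this set \eqref{eq:shift} is strict, since $J\setminus I\ne\emptyset$, and by compactness its gap is at least $c$. Hence $w_b(s^+)\le\mu_b-c(\rho-1)$, and \eqref{eq:cs} gives the bound for $\nu_b$.

By \eqref{eq:gain} we also have $\delta_b\le\Gamma\mu_b-c\,(u\rho-\max\{1,\rho^2\})$. Finally,
\[
u\rho-\max\{1,\rho^2\}+|\rho-1|\ge\min\{1,\rho\}\,(u-1).
\]
Together with \eqref{eq:margin} and \eqref{eq:diff}, this proves (i).

\medskip\noindent{\bf 8. Proof of (ii).}
For $a=1$ we have $\alpha=\E_s\sinh R\cosh R$ and $\beta=\E_s\sinh^2R$. Put $A=\E_se^{2R}$, $B=\E_se^{-2R}$, $p=(u-1)/(2u)$ and $q=1-p$. Then $u\beta-\alpha=\frac u2(pA+qB-1)$. Every nonempty committee has $A>B$, and has $pA+qB\ge1$ by \eqref{eq:cal}. Split $J$ into two nonempty parts. By independence $A=A_1A_2$ and $B=B_1B_2$, so
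\[
pA+qB=(pA_1+qB_1)(pA_2+qB_2)+pq(A_1-B_1)(A_2-B_2)>1 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:pop}}
Both $\ell$ and $M$ decouple over the components of $G$, so we assume that $G$ is connected. Given $x$ with $u=u(x)>1$, define the sets of most overrated and most underrated workers,
\[
O=\{i:x_i=us_i\},\qquad U=\{i:x_i=s_i/u\}.
\]
They are disjoint, and their union is nonempty. Call a task \emph{neutral} if its committee consists of one worker from $O$ and one from $U$.

\medskip\noindent{\bf 1. The error never increases.}
By \eqref{eq:em} and Lemma~\ref{lem:score}, $M_i(x)$ is the average over $t\ni i$ of
\[
(1-\theta)\,x_i+\theta\,s_i\,\alpha/\beta,\qquad\text{where }\theta=(1-x_i^2)\beta\in(0,1).
\]
By Theorem~\ref{thm:cal}, each such number lies in $[s_i/u(x),\,u(x)s_i]$. Hence $u(M(x))\le u(x)$. Also $M_i(x)<1$ by \eqref{eq:em}, so $M$ maps $(0,1)^W$ into itself.

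\medskip\noindent{\bf 2. Stationary points.}
Let $x\ne s$ be stationary. For $i\in O$ and $t\ni i$ we have $\partial_i\ell_t=s_i(\alpha-u\beta)\le0$. This is strict if $|A_t|\ge3$, by Theorem~\ref{thm:cal}(i). If $A_t=\{i,j\}$, then $\alpha/\beta=s_j/x_j$, so equality means $j\in U$. Thus all tasks of $i$ are neutral. For $i\in U$ we have $\partial_i\ell_t=s_i(\alpha-\beta/u)\ge0$, with the same conclusion.

By connectedness all tasks are neutral. So $G$ is bipartite and $x_ix_j=s_is_j$ on every edge. It follows that $\ell(x)=\ell(s)$, and $x$ is a global maximizer. This also proves (i)$\Rightarrow$(ii).

Conversely, if $G$ is bipartite then all committees are pairs. Multiply the skills on one side by a factor close to $1$ and divide those on the other side by it. This gives another maximizer, which is a fixed point of $M$. So each of (ii) and (iii) implies (i).

\medskip\noindent{\bf 3. Limit points of EM.}
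Assume (i), and let $x^{k+1}=M(x^k)$. The EM inequality of \cite{DLR77}, an instance of Jensen's inequality, reads
\begin{equation}\label{eq:ascent}
\begin{gathered}
\hat\ell(x')-\hat\ell(x)\ge\sum_id_i\bigl[q_i(x_i')-q_i(x_i)\bigr],\\
q_i(z)=\tfrac{1+\hat M_i(x)}2\log(1+z)+\tfrac{1-\hat M_i(x)}2\log(1-z).
\end{gathered}
\end{equation}
Taking expectations gives the same inequality for $\ell$ and $M$. The function $q_i$ has $q_i''\le-1/4$ and is maximized at the EM update. Hence $\ell(x^{k+1})-\ell(x^k)\ge\frac18\|x^{k+1}-x^k\|_D^2$, and so $x^{k+1}-x^k\to0$.

Let $z\in[0,1]^W$ be a limit point. Its coordinates are positive by Step 1. Two members of a committee disagree with positive probability, so $\ell\to-\infty$ if both of their coordinates tend to $1$. Thus each committee contains at most one $j$ with $z_j=1$, and $\ell$ is smooth near $z$. Put $\psi_i=\partial_i\ell/d_i$. By \eqref{eq:em},
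\begin{equation}\label{eq:limit}
\text{for every $i$, either } z_i=1\text{ or }\psi_i(z)=0 .
\end{equation}

The sequence $u(x^k)$ decreases to a limit $u$, and $u(z)=u$. Suppose that $u>1$, and define $O$ and $U$ from $z$. Lemma~\ref{lem:score} holds at $z$ by continuity. If $i$ has a co-worker $j$ with $z_j=1$ in task $t$, then $m=Y_j$ and $\alpha/\beta=s_j\in[1/u,1)$. Otherwise Theorem~\ref{thm:cal} applies with $a=z_i\in(0,1]$. In both cases we obtain the following.
\begin{itemize}
\item If $i\in O$, then $\partial_i\ell_t(z)\le0$, with equality only if $t$ is neutral. (When $z_i=1$ this uses Theorem~\ref{thm:cal}(ii).)
\item If $i\in U$, then $\partial_i\ell_t(z)\ge0$, with equality only if $A_t$ meets $O$.
\end{itemize}
Suppose that $\psi_i(z)=0$ for all $i\in O$. Then every task that meets $O$ is neutral. Workers in $U$ have $z_i<1$, so by \eqref{eq:limit} all their tasks meet $O$ and are neutral as well. This makes $G$ bipartite, which is a contradiction. Hence some $i\in O$ has $\psi_i(z)<0$. By \eqref{eq:limit}, this worker has $z_i=1$ and therefore $s_i=1/u$.

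\medskip\noindent{\bf 4. The boundary repels.}
Let $I=\{i:s_i=1/u\}$, a set that does not depend on $z$. For $i\in I$, either $z_i<1$ and $\psi_i(z)=0$, or $i\in O$ and $\psi_i(z)\le0$. By Step 3 at least one of these values is negative. So
\[
\Psi(z):=\prod_{i\in I}\bigl(1-(1+z_i)\psi_i(z)\bigr)>1
\]
at every limit point. By compactness, $\liminf_k\Psi(x^k)>1$. But \eqref{eq:em} gives
\[
\prod_{i\in I}(1-x_i^{k+1})=\Psi(x^k)\prod_{i\in I}(1-x_i^k),
\]
and these products lie in $(0,1)$. This is a contradiction. Therefore $u=1$, that is, $x^k\to s$. \qed

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

\noindent{\bf 0. Notation.}
We use the coordinates $y_i=\log(x_i/s_i)$, in which the truth is $y=0$. Let $f_t(y)=-\hat\ell_t(se^y)$ and $F_t=\E f_t$, and let $f$ and $F$ be their sums over $t$. Note that $\nabla F_t(0)=0$. Let $\cY$ and $\cY'$ be the boxes that correspond to $\cX$ and to $[\epsilon/2,1-\epsilon/2]^W$. On $\cY'$, each $f_t$ and its derivatives up to order three are bounded by $C$. Put $|y|_t=\max_{i\in A_t}|y_i|$, so that $\sum_t|y|_t^2\le\|y\|_D^2$.

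We have $\kappa\ge1/\lambda\ge1/r$. Set
\[
\eta=c_0/\kappa\le c_0\lambda,\qquad \Delta=\sqrt{(\log n)/\dmin}.
\]
The constants $c,C$ below do not depend on $c_0$. We first choose $c_0$ small enough. We then choose the constant in the hypothesis on $\dmin$ large enough, in terms of $c_0$. In particular $\kappa^2\Delta/\eta$ is as small as we wish, and $1/\eta\le\dmin\le n$.

\medskip\noindent{\bf 1. The expected gradient.}
Fix $y\in\cY'$ and $i\in A_t$. By Lemma~\ref{lem:score}, $\partial_iF_t(y)=x_is_i\beta\,(e^{y_i}-\alpha/\beta)$. We write this as
\begin{equation}\label{eq:grad}
\partial_iF_t(y)=\theta_{ti}\,(y_i-\tau_{ti}),\qquad \tau_{ti}=\log(\alpha/\beta),\quad c\le\theta_{ti}\le C .
\end{equation}
If $A_t=\{i,j\}$, then $\tau_{ti}=-y_j$. Also $\partial_iF_t=\partial_jF_t$, since $F_t$ depends only on $y_i+y_j$. If $|A_t|\ge3$, then Theorem~\ref{thm:cal}(i) with $u=e^{|y|_t}$ gives
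\begin{equation}\label{eq:tau}
|\tau_{ti}|\le(1-c)\,|y|_t .
\end{equation}

\smallskip\noindent{\bf 1.1.}
Let $H_t=\nabla^2F_t(0)$ and $H=\sum_tH_t$. For a pair, $H_t=\theta(e_i+e_j)(e_i+e_j)^\top$ with $c\le\theta\le C$. For a larger committee, apply \eqref{eq:grad} and \eqref{eq:tau} with $y_i=\delta$ and $y_j=-\delta\sgn(H_t)_{ij}$ for $j\ne i$, and let $\delta\downarrow0$. This gives
\[
(H_t)_{ii}-\sum_{j\ne i}|(H_t)_{ij}|\ge c\qquad(i\in A_t).
\]
Thus $H$ is diagonally dominant, and $c\lambda D\preceq cQ\preceq H\preceq CD$.

Choose a constant $\gamma>0$ with $\gamma H\preceq D$, and put $B=\mathrm{Id}-\gamma D^{-1}H$. Let $\Lambda$ be any diagonal matrix with entries in $[0,1]$. By diagonal dominance $\|\Lambda B\|_{\infty\to\infty}\le1$, and this norm is at most $1-c$ if all committees have three or more members. In the norm $\|\cdot\|_D$, the matrix $\Lambda B$ has norm at most $1-c\lambda$. Since $\|v\|_\infty\le\|v\|_D\le\sqrt{rT}\|v\|_\infty$, we also get $\|(\Lambda B)^k\|_{\infty\to\infty}\le\sqrt{rT}e^{-c\lambda k}$. In both cases,
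\begin{equation}\label{eq:green}
\sum_{k\ge0}\|(\Lambda B)^k\|_{\infty\to\infty}\le C\kappa .
\end{equation}

\smallskip\noindent{\bf 1.2.}
Let $|A_t|\ge3$ and let $p$ be even. By \eqref{eq:grad} and \eqref{eq:tau}, the term $y_i^{p-1}\partial_iF_t(y)$ is at least $c|y|_t^p$ when $|y_i|=|y|_t$. It can be negative only when $|y_i|\le(1-c)|y|_t$, and then it is at least $-C(1-c)^{p-1}|y|_t^p$. So for a large constant $p$ we have the first of the two bounds
\[
\sum_iy_i^{p-1}\partial_iF_t(y)\ge c|y|_t^p,\qquad
\sum_iy_i\,\partial_iF_t(y)\ge c|y|_t^2-C|y|_t^3 .
\]
The second follows from Step 1.1 and Taylor's theorem.

Let $\phi(z)=z+Kz^{p-1}$ with $K$ a large constant. The two bounds combine to give $\langle\phi(y),\nabla F_t(y)\rangle\ge c|y|_t^2$. For a pair, $\langle\phi(y),\nabla F_t(y)\rangle\ge c(y_i+y_j)^2$, because $\phi$ is odd and $\phi'\ge1$. Summing over tasks,
\begin{equation}\label{eq:vi}
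\langle\phi(y),\nabla F(y)\rangle\ge c\,y^\top Qy\ge c\lambda\|y\|_D^2\qquad(y\in\cY').
\end{equation}
On $\cY'$ we also have $|\phi(y_i)|\le C|y_i|$ and $\phi'(y_i)\le C$.

\medskip\noindent{\bf 2. A stationary point near the truth.}
We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tro12}. It says that if the $X_t$ are independent, centered, symmetric $W\times W$ matrices with $X_t^2\preceq\Sigma_t$ for fixed matrices $\Sigma_t$, then $\PP(\|\sum_tX_t\|\ge z)\le2W\exp\bigl(-z^2/(8\|\sum_t\Sigma_t\|)\bigr)$.

Take $X_t=D^{-1/2}(\nabla^2f_t(0)-H_t)D^{-1/2}$ and $\Sigma_t=C\dmin^{-1}\sum_{i\in A_t}e_ie_i^\top/d_i$. Then $\|\sum_t\Sigma_t\|=C/\dmin$. So with probability at least $1-1/(3n)$,
\begin{equation}\label{eq:hess}
\|D^{-1/2}(\nabla^2f(0)-H)D^{-1/2}\|\le C\Delta\le\eta .
\end{equation}
On this event, $\nabla^2f\succeq H-C\eta D\succeq c\lambda D$ throughout the cube $\cB=\{\|y\|_\infty\le\eta\}$. Let $\hat y$ minimize $f$ over $\cB$.

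\smallskip\noindent{\bf 2.1.}
For each worker $i$, let $\xi^i=\sum_{t\ni i}(f_t-F_t)$ be the noise in the tasks of $i$. Let $y^i$ be the lexicographically first minimizer of $f-\xi^i$ over $\cB$. It is independent of the tasks of $i$. Given $y^i$, the derivative $\partial_j\xi^i(y^i)$ is a sum of $N_{ij}$ independent, centered, bounded terms, where for this step we set $N_{ii}=d_i$. By Hoeffding's inequality, with probability at least $1-1/(3n)$,
\[
|\partial_j\xi^i(y^i)|\le C\sqrt{N_{ij}\log n}\qquad\text{for all }i,j.
\]
Since $\sum_jN_{ij}\le rd_i$, it follows that $\|\nabla\xi^i(y^i)\|_{D^{-1}}\le C\sqrt{d_i}\,\Delta$.

Strong convexity of $f$ and the optimality conditions for $\hat y$ and $y^i$ give
\[
c\lambda\|y^i-\hat y\|_D^2\le\langle\nabla f(y^i)-\nabla f(\hat y),\,y^i-\hat y\rangle\le\langle\nabla\xi^i(y^i),\,y^i-\hat y\rangle .
\]
Hence $\|y^i-\hat y\|_D\le C\kappa\sqrt{d_i}\,\Delta$. Using $\sum_{t\ni i}|v|_t\le\sqrt{d_i}\,\|v\|_D$, we obtain
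\[
|\partial_if(\hat y)-\partial_iF(\hat y)|=|\partial_i\xi^i(\hat y)|
\le|\partial_i\xi^i(y^i)|+C\sum_{t\ni i}|y^i-\hat y|_t\le C\kappa\Delta\,d_i .
\]

\smallskip\noindent{\bf 2.2.}
By the last bound and Taylor's theorem, $\nabla f(\hat y)=H\hat y+Dv$ with $\|v\|_\infty\le C(\kappa\Delta+\eta\|\hat y\|_\infty)$. The optimality condition on $\cB$ says that $\hat y$ is obtained by clipping $\hat y-\gamma D^{-1}\nabla f(\hat y)$ to $\cB$. Clipping multiplies each coordinate by a number in $[0,1]$. So $\hat y=\Lambda(B\hat y-\gamma v)$ for some $\Lambda$ as in Step 1.1. By \eqref{eq:green},
\[
\|\hat y\|_\infty\le C\kappa\|v\|_\infty\le C\kappa^2\Delta+Cc_0\|\hat y\|_\infty .
\]
For small $c_0$ this gives
\begin{equation}\label{eq:close}
\|\hat y\|_\infty\le C\kappa^2\Delta<\eta .
\end{equation}
Thus $\hat y$ is interior to $\cB$, and $\nabla f(\hat y)=0$.

\medskip\noindent{\bf 3. The sample gradient.}
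For $z\in\cY'$ put $\xi_t=f_t-F_t$ and
\[
S_t(z)=\bigl\langle\phi(z),\,\nabla\xi_t(z)-\nabla\xi_t(0)-\nabla^2\xi_t(0)z\bigr\rangle .
\]
These variables are centered and independent across $t$. They satisfy $|S_t(z)|\le C|z|_t^3$ and $\|\nabla S_t(z)\|_1\le C|z|_t^2$.

Let $z\in\cY'$ have all its coordinates in $\eta\mathbb{Z}$, with $k\ge1$ of them nonzero. Then $\|z\|_D^2\ge k\eta^2\dmin$ and $\sum_t|z|_t^6\le C\|z\|_D^2$. By Hoeffding's inequality,
\[
\PP\Bigl(\Bigl|\sum_tS_t(z)\Bigr|>\eta\|z\|_D^2\Bigr)\le2e^{-c\eta^2\|z\|_D^2}\le2e^{-c\eta^4k\dmin}.
\]
There are at most $(CW/\eta)^k$ such points, and $\eta^4\dmin$ is at least a large multiple of $\log n$. So with probability at least $1-1/(3n)$, none of these events occurs.

For arbitrary $z\in\cY'$, round each coordinate toward zero to the grid. The result stays in $\cY'$, its $D$-norm is no larger, and $S_t$ changes by at most $C\eta|z|_t^2$. Hence $|\sum_tS_t(z)|\le C\eta\|z\|_D^2$ on all of $\cY'$. Together with \eqref{eq:vi} and \eqref{eq:hess}, this gives
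\begin{align*}
\langle\phi(z),\nabla f(z)-\nabla f(0)\rangle
&=\langle\phi(z),\nabla F(z)\rangle+\langle\phi(z),(\nabla^2f(0)-H)z\rangle+\sum_tS_t(z)\\
&\ge(c\lambda-C\eta)\|z\|_D^2 .
\end{align*}

Now let $y\in\cY$ and $z=y-\hat y$. The parallelogram with vertices $0,z,y,\hat y$ lies within distance $\eta$ of $\cY$ in the maximum norm, and so it lies in $\cY'$. The bound on third derivatives gives
\[
\|\nabla f_t(y)-\nabla f_t(\hat y)-\nabla f_t(z)+\nabla f_t(0)\|_1\le C\eta|z|_t .
\]
Since $\nabla f(\hat y)=0$ and $\eta\le c_0\lambda$, we conclude that
\begin{equation}\label{eq:svi}
\langle\phi(y-\hat y),\nabla f(y)\rangle\ge c\lambda\|y-\hat y\|_D^2\qquad\text{for all }y\in\cY .
\end{equation}
The three random events used so far hold together with probability at least $1-1/n$. The rest of the proof is deterministic.

\medskip\noindent{\bf 4. Proof of (i) and (ii).}
Put $\hat x=se^{\hat y}$. For small $c_0$ it lies in $[3\epsilon/2,1-3\epsilon/2]^W$. At any $y\in\cY$ the direction $-\phi(y-\hat y)$ is feasible, since it moves each coordinate toward $\hat y$. By \eqref{eq:svi} it is a strict descent direction for $f$ unless $y=\hat y$. So $\hat x$ is the only stationary point. A maximizer of $\hat\ell$ over $\cX$ exists and is stationary, so it equals $\hat x$. Part (ii) follows from \eqref{eq:close}.

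\medskip\noindent{\bf 5. Proof of (iii).}
Let $x^+$ be the projected EM update of $x=se^y\in\cX$. Put $z=y-\hat y$ and $\mathcal{E}(x)=\hat\ell(\hat x)-\hat\ell(x)\ge0$. Each $x_i^+$ maximizes $q_i$ over $[\epsilon,1-\epsilon]$, and $q_i''\le-1/4$. So \eqref{eq:ascent} gives
\[
\mathcal{E}(x)-\mathcal{E}(x^+)\ge\tfrac18\|x^+-x\|_D^2 .
\]

By \eqref{eq:em}, the unclipped step is $\hat M_i(x)-x_i=-(1-x_i^2)\,\partial_if(y)/(x_id_i)$. If $\phi(z_i)\partial_if(y)>0$, this step points from $x_i$ toward $\hat x_i$. Its length is at most $2$, and there is room of at least $\epsilon/2$ in that direction. For such $i$ we therefore have $|x_i^+-x_i|\ge c|\partial_if(y)|/d_i$. Keeping only these terms in \eqref{eq:svi} gives
\[
c\lambda\|z\|_D^2\le C\sum_id_i|z_i|\,|x_i^+-x_i|\le C\|z\|_D\|x^+-x\|_D .
\]
Also $\mathcal{E}(x)\le C\|z\|_D^2$, because $\nabla f(\hat y)=0$ and $\nabla^2f\preceq CD$. Combining these bounds,
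\[
\mathcal{E}(x)-\mathcal{E}(x^+)\ge c\lambda^2\|z\|_D^2\ge c\lambda^2\,\mathcal{E}(x).
\]
Hence $\mathcal{E}(x^k)\le CTe^{-c\lambda^2k}$. The same display shows that $\lambda^2\dmin\|z\|_\infty^2\le C\mathcal{E}(x)$. As $\lambda^2\dmin\ge1$, part (iii) follows. \qed

\end{document}
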